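# A Short Proof of the Achievable Rate of Layered Probabilistic Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

For a memoryless channel with finite input alphabet and any non-negative decoding metric, layered probabilistic shaping (PS) achieves every rate below the input entropy minus the decoder's uncertainty. This theorem of Böcherer is given a short proof. The original scheme leaves open which typical code word the encoder sends. If the word is drawn in proportion to its target probability, following an idea of Yassaee, Aref, and Gohari, then one inequality controls encoding and decoding together. The proof needs two first moments, the inequality $z+1/z\ge2$, and the weak law of large numbers. Pairwise independent code words suffice. A supplement covers uniform selection and, for independent code words, selection of the first typical word, both for a sufficiently small typicality tolerance.

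## 1 Introduction

Probabilistic shaping (PS) lets a transmitter use a non-uniform input distribution with a standard error correcting code. In layered PS, only code words of roughly the desired composition are sent, while the decoder searches the whole code. The model was abstracted from probabilistic amplitude shaping (PAS) [2], [3].

Böcherer [1] showed that layered PS with decoding metric $q$ achieves the rate

$$
R_{\mathsf{ps}}=\left[\mathbb H(X)-\mathbb E\left[-\log_2\frac{q(X,Y)}{\sum_{a}q(a,Y)}\right]\right]^+ \tag{1}
$$

on a memoryless channel with finite input alphabet. His derivation has three parts. The encoder is analyzed by a covering estimate and a lemma on the size of the typical set. The decoder is analyzed for fixed sequences. The decoder bound is then averaged over the channel, one input letter at a time. The rate (1) results from combining the conditions on encoder and decoder.

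According to the survey in [4, Section 1], the encoding part was later simplified by a counting argument [5], with the two layers still treated separately. Merhav and Böcherer [4] use the method of types to find error exponents for constant composition subcodes of linear codes on discrete channels. Amjad [6] and Gültekin, Alvarado, and Willems [7] analyze PAS in other random coding setups.

Here, we prove (1) with a single lower bound on the probability that both layers succeed. The strategy is due to Yassaee, Aref, and Gohari [8, Theorem 2], who treat covering and packing together by randomizing the encoder and the decoder; see also the likelihood encoder of [9]. We adapt it to the uniform code, the typical set, and the deterministic mismatched decoder of [1]. An elementary linear inequality takes the place of their randomized decoder and their use of Jensen's inequality. The only outside result we use to prove (1) is the weak law of large numbers.

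Sections 2 and 3 fix the notation and the scheme. Section 4 states the results, and Section 5 proves them. The proof of (1) is complete in Sections 5.1 and 5.2.

## 2 Preliminaries

### 2.1 Typical Sequences

Fix a distribution $P_X$ on a finite alphabet $\mathcal X$ and a tolerance $\epsilon>0$. A sequence $x^n$ is *typical* if every letter $a$ appears in it between $(1-\epsilon)nP_X(a)$ and $(1+\epsilon)nP_X(a)$ times. The typical sequences form the set $\mathcal T$. The product distribution $P_X^n$ is positive on $\mathcal T$.

### 2.2 Information Measures

The channel has output alphabet $\mathcal Y$ and density $p_{Y|X}$. For discrete outputs, integrals are read as sums. A *metric* is a measurable function $q\colon\mathcal X\times\mathcal Y\to[0,\infty)$. With the convention $0/0=0$, we normalize it to

$$
Q(a|b)=\frac{q(a,b)}{\sum_{c\in\mathcal X}q(c,b)}.
$$

Products over $n$ positions are denoted by $q^n$, $Q^n$, and $p^n_{Y|X}$. For $XY\sim P_Xp_{Y|X}$, let

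$$
\Gamma=\mathbb E[-\log_2Q(X|Y)],\qquad T_{\mathrm c}=\log_2|\mathcal X|-\Gamma,\qquad D=\log_2|\mathcal X|-\mathbb H(X).
$$

The quantity $\Gamma\in[0,\infty]$ is the *uncertainty* of [1], and $D$ is the divergence of $P_X$ from the uniform distribution. We write $[t]^+=\max\{0,t\}$, so that (1) reads $R_{\mathsf{ps}}=[T_{\mathrm c}-D]^+$.

## 3 Layered Probabilistic Shaping

The scheme of [1] has the following components.

- *Random coding:* The code has $M$ bins of $L$ words each. Word $v$ of bin $u$ has index $w=(u,v)$ and is denoted by $C^n(w)$. Each word is uniformly distributed on $\mathcal X^n$. In [1], the words are mutually independent. Unless stated otherwise, we assume only pairwise independence.
- *Rates:* As $n\to\infty$, we have $\frac1n\log_2M\to R_{\mathrm{tx}}$ and $\frac1n\log_2L\to R'$. The transmission rate is $R_{\mathrm{tx}}\ge0$, and the code rate is $R_{\mathrm c}=R_{\mathrm{tx}}+R'$.
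- *Encoding:* For message $u$, a typical word of bin $u$ is sent. If the bin has none, encoding fails and an arbitrary word of the bin is sent.
- *Decoding:* On observing $y^n$, the decoder maximizes $q^n(C^n(w),y^n)$ over all $ML$ indices.
- *Failure:* A transmission *succeeds* if the word sent is typical and its metric strictly exceeds the metric at every other index. The probability of failure, averaged over the code, is $P_{\mathrm f}$. It is an upper bound on the probability of a wrong index, which is the criterion of [1], and thus also on the probability of a wrong message.

A bin may contain several typical words, and [1] does not prescribe which one to send. We use the following selection rule:

$$
\text{among the typical words of the bin, draw } C^n(u,v) \text{ with probability proportional to } P_X^n(C^n(u,v)). \tag{2}
$$

This rule depends on neither the channel nor the metric. Other rules are treated in Section 4.4.

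**Remark 1.** The randomization can be removed. Draw the selection for each message in advance. Some realization of the code and the selections then has failure probability at most $P_{\mathrm f}$, averaged over the messages.

**Remark 2.** Random cosets of linear codes are included. Let $\mathcal X$ be a finite field, let the indices $w$ be vectors over it, and set $C^n(w)=wG+d$ with $G$ and $d$ independent and uniform. These words are uniform and pairwise independent [10, Section 6.2].

## 4 Main Results

Propositions 1–4 correspond to the propositions with the same numbers in [1]. Proposition 4 is the main theorem.

### 4.1 Achievable Encoding Rate

**Proposition 1.** *If $R_{\mathrm{tx}}<[R_{\mathrm c}-D]^+$, then the probability that encoding fails tends to zero.*

*Proof.* See Section 5.2. ∎

### 4.2 Achievable Decoding Rate

Fix an index $w$ and sequences $x^n,y^n$. Given $C^n(w)=x^n$, let $e(x^n,y^n)$ be the probability that some other index has metric at least $q^n(x^n,y^n)$.

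**Proposition 2.** *For all $x^n$ and $y^n$,*

$$
e(x^n,y^n)\le ML\,2^{-n\hat T_{\mathrm c}},\qquad\text{where}\quad \hat T_{\mathrm c}=\log_2|\mathcal X|+\frac1n\sum_{i=1}^n\log_2Q(x_i|y_i).
$$

*For $ML=2^{nR_{\mathrm c}}$, the bound equals $2^{-n(\hat T_{\mathrm c}-R_{\mathrm c})}$.*

**Proposition 3.** *Let the channel be memoryless, and let $Y^n$ be its output for input $x^n$. If $R_{\mathrm c}<T_{\mathrm c}-\epsilon\Gamma$, then $\mathbb E[e(x^n,Y^n)]\to0$ uniformly in $x^n\in\mathcal T$. In particular, this holds for any $R_{\mathrm c}<T_{\mathrm c}$ once $\epsilon$ is small enough.*

*Proofs.* See Section 5.3. ∎

### 4.3 Achievable Transmission Rate

**Proposition 4.** *Let the channel be memoryless, let $P_X$, $q$, and $\epsilon>0$ be arbitrary, and let the encoder use rule (2). If*

$$
R_{\mathrm{tx}}+D<R_{\mathrm c}<T_{\mathrm c}, \tag{3}
$$

*then $P_{\mathrm f}\to0$. Hence layered PS achieves every transmission rate below $R_{\mathsf{ps}}=[\mathbb H(X)-\Gamma]^+$.*

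*Proof.* See Section 5.2. ∎

**Example 1** (from [1]). The metric $q(a,b)=P_{X|Y}(a|b)$ gives $\Gamma=\mathbb H(X|Y)$ and $R_{\mathsf{ps}}=\mathbb I(X;Y)$. For binary labels $X=B_1\cdots B_m$, the metric $\prod_jP_{B_j|Y}(a_j|b)$ gives the bit-metric decoding rate $[\mathbb H(X)-\sum_j\mathbb H(B_j|Y)]^+$.

#### Discussion

Our proof of Proposition 4 dispenses with three steps of the route in [1].

- *No separate covering argument.* Neither the size of $\mathcal T$ nor the probability that a bin misses $\mathcal T$ is estimated along the way.
- *No analysis by input letter.* Rule (2) turns the average over the uniform code into an average over an iid input. The ordinary law of large numbers then applies, and no correction in $\epsilon$ arises.
- *No combination step.* Propositions 2 and 3 concern a fixed index, whereas the encoder chooses its index after seeing the code. Passing from one to the other requires an argument, as Example 2 below shows. Our calculation contains the selection probability from the start.

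The proof in [1] also shows that, for independent words, encoding failure is doubly exponentially unlikely. Our bound does not give this speed, which is not needed for the rates.

### 4.4 Other Selection Rules

The rate $R_{\mathsf{ps}}$ is not tied to rule (2), provided that $\epsilon$ is small, as it is in [1].

**Proposition 5.** *Let the channel be memoryless and let $R_{\mathrm{tx}}+D<R_{\mathrm c}<T_{\mathrm c}-\epsilon\Gamma$.*

- *(a) If the encoder selects uniformly among the typical words of the bin, then $P_{\mathrm f}\to0$.*
- *(b) If the words are mutually independent and the encoder selects the first typical word of the bin, then $P_{\mathrm f}\to0$.*
- *(c) If the words are mutually independent and the encoder selects a typical word by any rule that inspects only the bin of the message, then the probability of a wrong message tends to zero.*

*Proof.* See Section 5.4. ∎

**Example 2.** In (c), "message" cannot be replaced by "index". Take the noiseless binary channel with uniform $P_X$ and $q(a,b)=\mathbf 1\{a=b\}$, so that $D=\Gamma=0$ and $T_{\mathrm c}=1$. The rates $R_{\mathrm{tx}}=1/8$ and $R'=3/4$ satisfy (3). By the birthday bound, a bin of independent words contains two equal typical words with probability tending to one. An encoder that tosses a fair coin between them causes an index error with probability at least $1/2-o(1)$. Thus the theorem on index errors needs some restriction on the selection rule.

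## 5 Proofs

We abbreviate $x^n,y^n$ to $x,y$.

### 5.1 One Bound for Both Layers

Let $P$ be a distribution on $\mathcal X^n$ that is positive on $\mathcal T$, and let the encoder use $P$ in place of $P_X^n$ in (2). For the main theorem, only $P=P_X^n$ is needed. Define

$$
\alpha(x)=\frac{|\mathcal X|^nP(x)}{L},\qquad \beta(x,y)=\frac{ML}{|\mathcal X|^n\,Q^n(x|y)},
$$

with $\beta=\infty$ if $Q^n(x|y)=0$.

**Lemma 1.** *Let $X^n\sim P$, and let $Y^n$ be the channel output for input $X^n$. Then*

$$
P_{\mathrm f}\le\Pr(X^n\notin\mathcal T)+\mathbb E\big[\min\{1,\ \alpha(X^n)+2\beta(X^n,Y^n)\}\big]. \tag{4}
$$

*The probability that encoding fails obeys the same bound with $\beta$ replaced by $0$.*

*Proof.* Fix the message $u$, a position $v$ in its bin, and sequences $x,y$. Define the total weight of the bin and the number of rivals of $(u,v)$ by

$$
Z=\sum_{v'\colon C^n(u,v')\in\mathcal T}\alpha(C^n(u,v')),\qquad
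K=\big|\{w\ne(u,v)\colon q^n(C^n(w),y)\ge q^n(x,y)\}\big|.
$$

Let $\mathbb E'$ denote expectation over the code given only that $C^n(u,v)=x$. Under this condition, every other word is still uniform. We have

$$
\mathbb E'[Z]\le1+\alpha(x), \tag{5}
$$

$$
\mathbb E'[K]\le\beta(x,y), \tag{6}
$$

for the following reasons.

- In (5), position $v$ contributes at most $\alpha(x)$. Each of the other $L-1$ positions contributes on average at most $|\mathcal X|^{-n}\sum_{x'}\alpha(x')=1/L$.
- In (6), we may assume $Q^n(x|y)>0$. Then $Q^n(\cdot|y)$ is a probability distribution proportional to $q^n(\cdot,y)$. Hence at most $1/Q^n(x|y)$ of the $|\mathcal X|^n$ sequences score as high as $x$. Summing over the other $ML-1$ words gives (6).

Now let $x\in\mathcal T$, so that $Z>0$. Then

$$
\frac{\mathbf 1\{K=0\}}{Z}\ge2-Z-2K. \tag{7}
$$

Indeed, for $K=0$ this is $Z+1/Z\ge2$, and for $K\ge1$ the right-hand side is negative. Since the left-hand side is non-negative, (5)–(7) give

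$$
\mathbb E'\left[\frac{\mathbf 1\{K=0\}}{Z}\right]\ge[1-\alpha(x)-2\beta(x,y)]^+. \tag{8}
$$

Position $v$ holds $x$ with probability $|\mathcal X|^{-n}$. Given such a code, the encoder selects it with probability $\alpha(x)/Z$. The channel then outputs $y$ with density $p^n_{Y|X}(y|x)$, and the transmission succeeds exactly when $K=0$. Therefore

$$
\begin{aligned}
1-P_{\mathrm f}&=\sum_{v=1}^L\sum_{x\in\mathcal T}\frac{\alpha(x)}{|\mathcal X|^n}\int p^n_{Y|X}(y|x)\,\mathbb E'\left[\frac{\mathbf 1\{K=0\}}{Z}\right]\mathrm dy\\
&\ge\sum_{x\in\mathcal T}P(x)\int p^n_{Y|X}(y|x)\,[1-\alpha(x)-2\beta(x,y)]^+\,\mathrm dy,
\end{aligned}
$$

by (8) and $L\alpha(x)/|\mathcal X|^n=P(x)$. Extending the last sum to all $x$ adds at most $\Pr(X^n\notin\mathcal T)$. Since $[1-t]^+=1-\min\{1,t\}$, we obtain (4).

With $K$ and $\beta$ replaced by $0$, the same calculation bounds the probability that a typical word is sent. ∎

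For $\alpha=0$, the second term of (4) has the familiar form of a random coding union bound [11].

### 5.2 Achievable Encoding and Transmission Rates

Take $P=P_X^n$ and assume (3), which implies $\Gamma<\infty$. The pairs $(X_i,Y_i)$ in Lemma 1 are iid. By the weak law of large numbers, $\Pr(X^n\notin\mathcal T)\to0$ and, in probability,

$$
\frac1n\log_2\alpha(X^n)\to D-R'<0, \tag{9}
$$

$$
\frac1n\log_2\beta(X^n,Y^n)\to R_{\mathrm c}-T_{\mathrm c}<0. \tag{10}
$$

Thus the minimum in (4) tends to zero in probability. It is bounded by one, so $P_{\mathrm f}\to0$. Whenever $0\le R_{\mathrm{tx}}<R_{\mathsf{ps}}$, some code rate satisfies (3). This proves Proposition 4.

The hypothesis of Proposition 1 is equivalent to $R'>D$. That proposition therefore follows in the same way from (9) and the last sentence of Lemma 1. ∎

### 5.3 Achievable Decoding Rate

The bound (6) holds for all $x$, typical or not. Hence $e(x,y)\le\mathbb E'[K]\le\beta(x,y)$, which is Proposition 2.

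For Proposition 3, let $x\in\mathcal T$ be the channel input. The sum $-\log_2Q^n(x|Y^n)=\sum_i-\log_2Q(x_i|Y_i)$ has independent, non-negative terms. It can only grow if we append channel uses until each letter $a$ has been sent exactly $\lceil(1+\epsilon)nP_X(a)\rceil$ times.

The distribution of the padded sum $S_n$ does not depend on $x$. Applying the law of large numbers to each letter, as in [1], gives $S_n/n\to(1+\epsilon)\Gamma$ in probability. By hypothesis, this limit is less than $\log_2|\mathcal X|-R_{\mathrm c}$. Consequently,

$$
\eta_n:=\max_{x\in\mathcal T}\mathbb E\big[\min\{1,\beta(x,Y^n)\}\big]\le\mathbb E\left[\min\left\{1,\frac{ML\,2^{S_n}}{|\mathcal X|^n}\right\}\right]\to0. \tag{11}
$$

Since $e\le\min\{1,\beta\}$, Proposition 3 follows. ∎

### 5.4 Other Selection Rules

(a) Fix $\delta>0$. By (9) and $P_X^n(\mathcal T)\to1$, the typical sequences with $P_X^n(x)\le\delta L/|\mathcal X|^n$ have total probability at least $1/2$ for large $n$. Thus $|\mathcal T|\,\delta L/|\mathcal X|^n\ge1/2$.

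Uniform selection corresponds to the uniform distribution $P$ on $\mathcal T$. For this choice, $\alpha=|\mathcal X|^n/(L|\mathcal T|)\le2\delta$ on $\mathcal T$, and Lemma 1 gives $P_{\mathrm f}\le2\delta+2\eta_n$. The claim follows from (11), since $\delta$ is arbitrary.

(b) Shuffle the bin by an independent, uniformly random permutation. For mutually independent words, this preserves the distribution of the code. The first typical word after shuffling is a uniform selection among the typical words before shuffling. Whether a selected word succeeds does not depend on the order of the words, so $P_{\mathrm f}$ is the same as in (a).

(c) Condition on bin $u$, the word $x$ that is sent, and the output $y$. The words in the other bins are still uniform. By the count used for (6), one of them scores as high as $x$ with probability at most $\min\{1,\beta(x,y)\}$. The probability of a wrong message is therefore at most the probability that encoding fails plus $\eta_n$. Both terms tend to zero, by Proposition 1 and (11). ∎
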